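# Worst-case limits of weight shrinkage in doubly robust off-policy evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Shrinking the importance weights is a standard way to stabilize the doubly robust estimator. We determine what it can achieve in worst-case mean squared error, for bounded rewards, a known logging policy, and a fixed reward predictor. Suppose the importance-weighted residual has a bounded moment of order $p\in(1,2)$. Then the best fixed shrinkage, the best data-driven shrinkage, and the best estimator of any kind converge at three different rates, which we find exactly. For $p=3/2$ they are $n^{-4/7}$, $n^{-5/8}$, and $n^{-2/3}$. A simple model selection rule attains the second rate, and an oracle that tunes the weights against the true value cannot improve on it. Deleting the single largest correction term attains the third. For fixed-length slates with linear rewards, logged on a basis, the worst-case ratio of the risk of shrinkage to the minimax risk is of order $\min\{n,\kappa^2\}$, where $\kappa$ is the largest $\ell_1$ norm of a slate in that basis. Every basis of rankings of length $\ell$ has $\kappa=\Omega(\ell)$.

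## 1 Introduction

Recommender systems and search engines often need to assess a new policy using data logged by an old one. The usual tool for this *off-policy evaluation* problem is the *doubly robust* (DR) estimator (Dudík et al., 2011). It scores the new policy with a reward predictor and adds a correction built from importance-weighted residuals. When the policies overlap poorly, the weights are large and the correction is noisy.

Su et al. (2020) reduce this noise by replacing the weights with smaller ones that optimize a bound on the mean squared error (MSE). One bound leads to weight clipping. Another, designed to benefit from an accurate predictor, leads to *optimistic shrinkage*, which extends to slates. They choose the amount of shrinkage by model selection, and leave open the problem of matching an oracle that tunes against the true value on each data set.

This paper asks: *How close can weight shrinkage come to the best possible estimator, and how much of the difference can model selection recover?* We keep the reward predictor fixed, as their analysis does, and prove the following.

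- We find the exact worst-case rate of fixed shrinkage under tail conditions on the weighted residual $Y=w(r-\hat\eta)$. It is polynomially slower than the minimax rate. The lower bound covers all weights computed from contexts and actions, including self-normalized and balancing weights.

- We find the exact rate of shrinkage with model selection. It lies strictly between the other two rates and equals the rate of oracle tuning. We give a rule that attains it, and show that the rule recommended by Su et al., run over the full range of shrinkage levels, does not.

- For slates logged on a basis, we show that the squared $\ell_1$ norm that enters their variance bound additively is also the worst-case multiplicative loss from shrinkage, once $n$ exceeds it. For rankings, no choice of basis avoids this loss.

Table 1 summarizes the first two results. In its last column, deleting one term from DR gives MSE $O(1/n)$, while shrinkage tuned against the truth can be worse by a factor of order $n^{1/6}$.

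**Table 1.** Order of the worst-case MSE for large $n$, with $1<p<2$. The quantity $\Phi$ is the best bias–variance bound, defined in (2). The first row is a lower bound. The other rows are tight up to constants.

| Estimator | $\mathbb E\lvert Y\rvert^p\le1$ | $p=3/2$ | $\Phi\le 1/n$ |
|---|---|---|---|
| Selection rule of Su et al. | $n^{-(p-1)}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Best fixed shrinkage | $n^{-2(p-1)/(4p-p^2-2)}$ | $n^{-4/7}$ | $n^{-3/4}$ |
| Best model selection, or oracle tuning | $n^{-(p^2-1)/(2p-1)}$ | $n^{-5/8}$ | $n^{-5/6}$ |
| Minimax (DR with one term deleted) | $n^{-2(p-1)/p}$ | $n^{-2/3}$ | $n^{-1}$ |

**Comparison with related work.** Existing minimax theory favors reweighting. Wang et al. (2017) show that DR is optimal up to constants for continuous contexts, large samples, and moments of order above two. Ma et al. (2022) show that a SWITCH estimator is optimal up to constants for multi-armed bandits with bounded rewards. Ionides (2008) and Metelli et al. (2021) analyze modified weights under moment conditions. In our setting the weights can be arbitrarily heavy-tailed, and only their product with the residual is controlled.

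Truncating that product is an established idea. It appears in the adaptive winsorization of Orenstein (2018), the tail trimming of Hill and Chaudhuri (2024), and the smooth estimators of Sakhi et al. (2024) and Behnamnia et al. (2025). Modifying only the largest observation was studied in survey sampling by Fuller (1991) and Rivest (1994). The rate in the last row of Table 1 is the usual one for heavy-tailed means (Bubeck et al., 2013; Devroye et al., 2016), and Dang et al. (2023) prove instance-wise bounds at a given confidence level. Our Theorem 1 is an MSE version of these ideas and serves as a benchmark. To our knowledge, the two intermediate rates, and the resulting separations from weight shrinkage, are new. They resemble the gap between linear and nonlinear function estimation (Donoho and Johnstone, 1998).

Other selection methods use Lepski's principle (Su, Srinath and Krishnamurthy, 2020) or compare candidates with an unbiased validation estimate (Cief et al., 2025). Our rule is closest to the latter, but uses a robust reference estimate. For slates, Swaminathan et al. (2017) and Vlassis et al. (2021) study the pseudo-inverse estimator and its control variates, but do not bound what shrinkage can achieve.

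## 2 Setup

We observe $n$ independent triples $(x_i,a_i,r_i)$, with context $x\sim D$, action $a\sim\mu(\cdot\mid x)$ from a finite set, and reward $r\in[0,1]$. The goal is to estimate $V=\mathbb E_\pi[r]$ for a target policy $\pi$ that is absolutely continuous with respect to $\mu$. Both policies are known, as is a fixed predictor $\hat\eta(x,a)\in[0,1]$. A *problem* consists of the two policies, the predictor, and the distributions of contexts and rewards. Unmarked expectations are under $\mu$.

Write $w=\pi/\mu$, $\Delta=r-\hat\eta$, and $Y=w\Delta$. Then $\mathbb Ew=1$ and $|Y|\le w$. The direct estimator and the DR estimator with shrinkage are

$$
\hat V_{\rm DM}=\frac1n\sum_{i=1}^n\sum_a\pi(a\mid x_i)\hat\eta(x_i,a),\qquad
\hat V_{\rm DRs}(\hat\eta,\hat w)=\hat V_{\rm DM}+\frac1n\sum_{i=1}^n\hat w(x_i,a_i)\Delta_i,
$$

where $0\le\hat w\le w$. The choice $\hat w=w$ gives DR, which is unbiased. The optimistic and pessimistic families of Su et al. are

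$$
\hat w_{{\rm o},\lambda}=\frac{\lambda w}{w^2+\lambda},\qquad \hat w_{{\rm p},\lambda}=\min\{w,\lambda\},\qquad\lambda\in[0,\infty].\tag{1}
$$

We write $\hat V_\lambda$ for the estimator from either family. It moves continuously from $\hat V_{\rm DM}$ at $\lambda=0$ to DR at $\lambda=\infty$.

To measure the difficulty of a problem, define

$$
\Phi=\inf_{Y=Y'+Y''}\Big\{\frac1n\mathbb E[Y'^2]+\big(\mathbb E|Y''|\big)^2\Big\}.\tag{2}
$$

Taking $Y'=\hat w\Delta$ shows that, for every $\hat w$,

$$
\Phi\le\frac1n\mathbb E[\hat w^2\Delta^2]+\big(\mathbb E|(w-\hat w)\Delta|\big)^2.\tag{3}
$$

Both MSE bounds of Su et al. are at least the right side of (3). The pessimistic bound uses $|\Delta|\le1$. The optimistic bound uses the Cauchy–Schwarz inequality and a weighted loss $L_z=\mathbb E[z(x,a)\Delta^2]$.

Our results concern the following classes. For $1\le t\le s\le2$, let $\psi_{s,t}(y)=\min\{y^s,y^t\}$, and let $\mathcal P_{s,t}(\epsilon)$ be the set of problems satisfying

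$$
n\,\mathbb E\,\psi_{s,t}\!\left(\frac{|Y|}{n\epsilon}\right)\le1.\tag{4}
$$

The exponent $s$ controls small values of $Y$, and $t$ controls large ones. With $s=t=p$ and $\epsilon=n^{-(p-1)/p}$, condition (4) reads $\mathbb E|Y|^p\le1$. At $p=2$ this would bound $L_z$ for $z=w^2$, the weighting that Su et al. recommend. The case $(s,t)=(2,1)$ amounts to a bound on $\Phi$.

**Proposition 1.** *For all $s,t,\epsilon$, we have $\mathcal P_{s,t}(\epsilon)\subseteq\{\Phi\le\epsilon^2\}\subseteq\mathcal P_{2,1}(2\epsilon)$.*

In all statements about rates on $\mathcal P_{s,t}(\epsilon)$, we assume

$$
s>1,\qquad t<2,\qquad n^{-1/2}\le\epsilon\le\epsilon_0,
$$

where $\epsilon_0\le1/2$ is a small universal constant. We set $\gamma=1-1/s$ and $\beta=2-t$, and define

$$
R_{\rm fix}=\epsilon^{\,2-\frac{2\beta\gamma}{\beta+2\gamma}},\qquad
R_{\rm sel}=\epsilon^{\,2-\frac{\beta\gamma}{1+\gamma}}.
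$$

Then $\epsilon^t>R_{\rm fix}>R_{\rm sel}>\epsilon^2$. These four quantities give the four rows of Table 1. Proofs are in the appendices.

## 3 Our Benchmark: DR with One Term Deleted

Let $I$ be an index maximizing $|Y_i|$, and define

$$
\hat V_{\rm del}=\hat V_{\rm DM}+\frac1n\sum_{i\ne I}Y_i.
$$

This estimator has no hyperparameter and needs one pass over the data.

A *thinning* of a problem is obtained by replacing the reward with $\hat\eta(x,a)$, with a probability that may depend on $(x,a,r)$. Thinning only improves the predictor. It cannot increase any loss $L_z$, and it preserves (4).

**Theorem 1.** *For every problem and every $n$:*

*(a) $\mathrm{MSE}(\hat V_{\rm del})\le9\Phi+3/n$.*

*(b) There are two thinnings of the problem such that every estimator has MSE at least $\Phi/128$ on one of them.*

*Moreover, the minimax MSE over $\mathcal P_{s,t}(\epsilon)$ is at least $\epsilon^2/256$, and $\hat V_{\rm del}$ has MSE at most $12\epsilon^2$ on this class.*

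Thus, up to a constant factor and the additive $3/n$, the estimator $\hat V_{\rm del}$ meets both bounds of Su et al. for every $\hat w$. In the same sense, it is minimax over every class $\{L_z\le L_0\}$, for given policies and context distribution, without knowing $z$ or $L_0$.

## 4 Fixed Shrinkage

We first consider weights that do not depend on the observed rewards.

**Theorem 2.**

*(a) For either family in (1), there is a $\lambda$ depending only on $n,s,t,\epsilon$ such that $\mathrm{MSE}(\hat V_\lambda)\le11R_{\rm fix}$ throughout $\mathcal P_{s,t}(\epsilon)$.*

*(b) There is a problem in $\mathcal P_{s,t}(\epsilon)$ on which every estimator*

$$
\hat V_{\rm DM}+\sum_{i=1}^n\omega_i\Delta_i,
$$

*with real weights $\omega_i$ depending only on $(x_j,a_j)_{j\le n}$, has MSE at least $R_{\rm fix}/40$.*

The weights in part (b) may be designed with full knowledge of the problem. So no new shrinkage formula can improve on the worst-case rate of the two existing ones, and that rate is polynomially slower than $\epsilon^2$.

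All our lower bounds on shrinkage for non-combinatorial actions come from one example.

**Example 1 (small gains and rare losses).** Fix $u\in[\epsilon,1]$. There is one context, there are two actions, and $\hat\eta\equiv1/2$. The target always plays action 1, which is logged with probability $1/(nu)$. Action 2 has reward $1/2$. Action 1 has reward $0$ with probability $\rho$ and reward $1/2+b$ otherwise, where

$$
b=\tfrac12\,\epsilon u^{-\gamma},\qquad\rho=\tfrac14\,\epsilon^tu^{1-t}.
$$

The frequent gain $b$ accounts for most of the error of the predictor. The rare zero reward has little effect on the value, but inflates the variance. Both occur at the same context and action, so a weight cannot suppress one without suppressing the other.

## 5 Model Selection

A selection rule sees the rewards, so it can reserve shrinkage for samples that contain an outlier. We propose to choose the shrinkage level whose estimate is closest to the benchmark:

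$$
\hat\lambda\in\mathop{\rm argmin}_{\lambda\in[0,\infty]}\big|\hat V_\lambda-\hat V_{\rm del}\big|.\tag{5}
$$

Ties go to the smallest $\lambda$. The rule does not use $s$, $t$, or $\epsilon$.

**Theorem 3.**

*(a) For either family in (1), $\mathrm{MSE}(\hat V_{\hat\lambda})\le144R_{\rm sel}$ throughout $\mathcal P_{s,t}(\epsilon)$.*

*(b) There is a problem in $\mathcal P_{s,t}(\epsilon)$ on which*

$$
\mathbb E\Big[\min_{f\in\{\hat\eta,\,0\}}\ \inf_{0\le\hat w\le w}\big(\hat V_{\rm DRs}(f,\hat w)-V\big)^2\Big]\ge\frac{R_{\rm sel}}{768}.
$$

The infimum in part (b) is inside the expectation. It therefore covers every selection rule and also oracle tuning on each data set. It allows the zero predictor as a second candidate, as Su et al. do. Rule (5) thus closes the gap to oracle tuning in worst-case rate, but even the oracle falls short of $\hat V_{\rm del}$ on some problems.

The reason is visible in Example 1. At the critical scale, one zero reward reverses the sign of the whole correction. The best that shrinkage can then do is discard the correction, including all the informative observations.

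Residuals of both signs are essential here. If $\hat\eta\equiv0$, then $\hat V_{\rm del}$ lies between $\hat V_0$ and $\hat V_\infty$, so (5) returns it exactly. In that case the last term in (3) is the exact squared bias, and the first exceeds the variance by at most $1/n$. Theorem 1 then gives, for every problem with $\hat\eta\equiv0$,

$$
\mathrm{MSE}(\hat V_{\hat\lambda})\le9\inf_{\hat w}\mathrm{MSE}\big(\hat V_{\rm DRs}(0,\hat w)\big)+12/n.
$$

We next examine *DRs-direct*, the rule recommended by Su et al. It minimizes the estimated variance plus the square of a bias estimate. That estimate is the smallest of the empirical versions of

$$
\big|\mathbb E[(w-\hat w)\Delta]\big|,\qquad\sqrt{L_z\,\mathbb E[(w-\hat w)^2/z]},\qquad\mathbb E|w-\hat w|.\tag{6}
$$

Here $z>0$ wherever $w>0$, and $0/0=0$. We let $\lambda$ range over $[0,\infty]$, whereas their experiments use a finite grid.

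**Proposition 2.** *There is a problem in $\mathcal P_{s,t}(\epsilon)$ on which DRs-direct has MSE at least $\epsilon^t/200$. This holds with either or both families in (1), and with or without the zero predictor as a candidate.*

In the worst case, then, DRs-direct is polynomially worse than a suitable fixed $\lambda$, and rule (5) is polynomially better. This does not conflict with the model selection theorem of Su et al., which compares only with unbiased estimators.

## 6 Combinatorial Actions

Now let $\mathcal A\subset\mathbb R^d$ be a finite set in a hyperplane that misses the origin, as holds for slates of fixed length. Rewards lie in $[0,1]$, and in each context their mean is linear in $\mathbf a$ on all of $\mathcal A$.

Following Su et al., suppose that the logging policy has as its support a basis $\mathcal B\subseteq\mathcal A$ of the span of $\mathcal A$. We use the same basis in every context. Let $\mathbf v_{\mathbf q}$ be the coordinates of a vector $\mathbf q$ in this basis, and put

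$$
\kappa=\max_{\mathbf a\in\mathcal A}\|\mathbf v_{\mathbf a}\|_1.
$$

Non-combinatorial actions have $\kappa=1$. With $\mathbf q_x=\mathbb E_\pi[\mathbf a\mid x]$, the pseudo-inverse weight of $\mathbf a\in\mathcal B$ is $w(x,\mathbf a)=\mathbf v_{\mathbf q_x}(\mathbf a)/\mu(\mathbf a\mid x)$. Shrinkage multiplies it by some $c(x,\mathbf a)\in[0,1]$. The estimator DRos-PI uses the optimistic formula in (1).

For given $D,\mu,\pi$, let $R_n^*$ be the minimax MSE over all reward distributions as above.

**Theorem 4.** *Fix $\mathcal A$, $\mathcal B$, and $n$.*

*(a) For all $D,\mu,\pi$, there is a $\lambda$ for which DRos-PI with $\hat\eta\equiv1/2$ has worst-case MSE at most $64\min\{n,\kappa^2\}R_n^*$.*

*(b) If $\kappa>1$, there are policies $\mu,\pi$ on a single context with $R_n^*\le9/\min\{n,\kappa^2\}$ and the following property. For every fixed predictor, there is a constant reward on which every shrinkage estimator has MSE at least $1/8$, even under oracle tuning.*

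In part (b), the logged slates have almost the same mean as the target slates, so the average reward is accurate. Yet with probability at least $1/2$ every observed weight is zero, and shrinkage cannot increase a weight.

For rankings, a better basis does not remove the loss.

**Proposition 3.** *Let $\mathcal A$ consist of the ranked lists of $\ell$ distinct items out of $m$, where $2\le\ell<m$. Every basis $\mathcal B\subseteq\mathcal A$ has $\kappa\ge(\ell-1)/16$. The basis in Algorithm 1 of Su et al. has $\kappa\le4\ell+1$.*

Their basis is therefore optimal in this respect, up to a constant. With the best basis, the worst-case loss from shrinkage is a factor of order $\min\{n,\ell^2\}$.

## 7 Conclusion

Under tail conditions on the weighted residual, the existing shrinkage formulas attain the best rate available to fixed weights. Model selection improves that rate, but the minimax rate requires treating observations differently according to their rewards. For slates, it can also be necessary to increase weights.

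These are worst-case statements about MSE, and the hard problems depend on $n$. They leave room for the gains that Su et al. observe on benchmarks. They also keep the predictor fixed. Finding the corresponding rates when it is trained over a given function class is a natural next problem.

## References

- Behnamnia, A., Aminian, G., et al. Log-sum-exponential estimator for off-policy evaluation and learning. *ICML*, 2025.
- Bubeck, S., Cesa-Bianchi, N., and Lugosi, G. Bandits with heavy tail. *IEEE Trans. Inf. Theory*, 2013.
- Cief, M., Kveton, B., and Kompan, M. Cross-validated off-policy evaluation. *AAAI*, 2025.
- Dang, T., Lee, J., Song, M., and Valiant, P. Optimality in mean estimation: Beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments. *NeurIPS*, 2023.
- Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. Sub-Gaussian mean estimators. *Ann. Statist.*, 2016.
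- Donoho, D. and Johnstone, I. Minimax estimation via wavelet shrinkage. *Ann. Statist.*, 1998.
- Dudík, M., Langford, J., and Li, L. Doubly robust policy evaluation and learning. *ICML*, 2011.
- Fuller, W. Simple estimators for the mean of skewed populations. *Statistica Sinica*, 1991.
- Hill, J. and Chaudhuri, S. Heavy tail robust estimation and inference for average treatment effects. arXiv:2412.08458, 2024.
- Ionides, E. Truncated importance sampling. *J. Comput. Graph. Statist.*, 2008.
- Ma, C., Zhu, B., Jiao, J., and Wainwright, M. Minimax off-policy evaluation for multi-armed bandits. *IEEE Trans. Inf. Theory*, 2022.
- Metelli, A., Russo, A., and Restelli, M. Subgaussian and differentiable importance sampling for off-policy evaluation and learning. *NeurIPS*, 2021.
- Orenstein, P. Robust importance sampling with adaptive winsorization. arXiv:1810.11130, 2018.
- Rivest, L.-P. Statistical properties of Winsorized means for skewed distributions. *Biometrika*, 1994.
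- Sakhi, O., Aouali, I., Alquier, P., and Chopin, N. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. *NeurIPS*, 2024.
- Su, Y., Dimakopoulou, M., Krishnamurthy, A., and Dudík, M. Doubly robust off-policy evaluation with shrinkage. *ICML*, 2020. arXiv:1907.09623. (Cited as Su et al.)
- Su, Y., Srinath, P., and Krishnamurthy, A. Adaptive estimator selection for off-policy evaluation. *ICML*, 2020.
- Swaminathan, A., Krishnamurthy, A., Agarwal, A., Dudík, M., Langford, J., Jose, D., and Zitouni, I. Off-policy evaluation for slate recommendation. *NeurIPS*, 2017.
- Tsybakov, A. *Introduction to Nonparametric Estimation*. Springer, 2009.
- Vlassis, N., Chandrashekar, A., Amat Gil, F., and Kallus, N. Control variates for slate off-policy evaluation. *NeurIPS*, 2021.
- Wang, Y.-X., Agarwal, A., and Dudík, M. Optimal and adaptive off-policy evaluation in contextual bandits. *ICML*, 2017.

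## A Proofs for the Non-combinatorial Setting

Write $Z=Y/n$, so that the DR correction is $\sum_iZ_i$ and $V=\mathbb E\hat V_{\rm DM}+n\mathbb EZ$. Since $\hat V_{\rm DM}$ averages independent variables in $[0,1]$, its variance is at most $1/(4n)$.

### A.1 Two lemmas

For $\tau\ge0$ and real numbers $y=y'+y''$,

$$
y'^2+2\tau|y''|\ \ge\ \min\{y^2,\tau^2\}+2\tau(|y|-\tau)_+.\tag{7}
$$

Indeed, the left side is convex in $y'$ and is minimized when $y'$ is $y$ clipped to $[-\tau,\tau]$.

**Lemma 1.** *Let $\tau\ge0$ solve $\tau=n\mathbb E(|Z|-\tau)_+$, and let $S=n\mathbb E\min\{Z^2,\tau^2\}$. Then $\Phi=S+\tau^2$.*

*Proof.* A solution exists because the right side of the equation is finite, continuous, and nonincreasing in $\tau$. For any decomposition $Z=Z'+Z''$, inequality (7) gives

$$
n\mathbb EZ'^2+(n\mathbb E|Z''|)^2\ge n\mathbb EZ'^2+2\tau\, n\mathbb E|Z''|-\tau^2\ge S+\tau^2.
$$

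Equality holds when $Z'$ is $Z$ clipped to $[-\tau,\tau]$. ∎

The next lemma is a form of Le Cam's two-point method.

**Lemma 2.** *Let $\xi_1,\dots,\xi_n$ be i.i.d., and let $|h|\le1$ satisfy $n\mathbb Eh(\xi)^2\le1$. Under hypothesis $\pm$, attach to each $\xi_i$ a conditionally independent Bernoulli variable with mean $1/2\pm h(\xi_i)/4$. For any numbers $V_+,V_-$, every estimator of $V_\pm$ from these data has MSE at least $(V_+-V_-)^2/32$ under one of the hypotheses.*

*Proof.* The KL divergence between Bernoulli laws with means $q,q'$ is at most $(q-q')^2/(q'(1-q'))$. Hence the two laws $Q_\pm$ of the data have divergence at most $\frac43n\mathbb Eh^2\le\frac43$. The Bretagnolle–Huber inequality (Tsybakov, 2009, Lemma 2.6) gives

$$
\int\min\{dQ_+,dQ_-\}\ge\tfrac12e^{-\mathrm{KL}(Q_+\|Q_-)}>\tfrac18.
$$

Finally, $(v-V_+)^2+(v-V_-)^2\ge(V_+-V_-)^2/2$ for every $v$. So the two risks sum to at least $(V_+-V_-)^2/16$. ∎

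### A.2 Proof of Proposition 1

Suppose (4) holds, and set

$$
A=\frac n{\epsilon^2}\mathbb E\big[Z^2\mathbf 1\{|Z|\le\epsilon\}\big],\qquad B=\frac n\epsilon\mathbb E\big[|Z|\mathbf 1\{|Z|>\epsilon\}\big].
$$

Since $\psi_{s,t}\ge\psi_{2,1}$, we have $A+B\le1$. Therefore $\Phi\le(A+B^2)\epsilon^2\le\epsilon^2$.

Now suppose $\Phi\le\epsilon^2$. An optimal decomposition has $n\mathbb E|Z''|=\alpha\epsilon$ and $n\mathbb EZ'^2\le(1-\alpha^2)\epsilon^2$ for some $\alpha\in[0,1]$. The right side of (7) is at least $\tau^2\psi_{2,1}(|y|/\tau)$. Using this with $\tau=2\epsilon$ gives

$$
n\mathbb E\psi_{2,1}\big(|Z|/(2\epsilon)\big)\le(1-\alpha^2)/4+\alpha\le1.\qquad∎
$$

### A.3 Proof of Theorem 1

**Upper bound.** Take $\tau$ and $S$ from Lemma 1. Let $Z'$ be $Z$ clipped to $[-\tau,\tau]$ and let $Z''=Z-Z'$, so that $n\mathbb E|Z''|=\tau$. Then

$$
\sum_{i\ne I}Z_i-n\mathbb EZ=\Big(\sum_iZ_i'-n\mathbb EZ'\Big)-Z_I'+\sum_{i\ne I}Z_i''-n\mathbb EZ''.
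$$

The first term has $L^2$ norm at most $\sqrt S$. So does the second, because $Z_I'^2\le\sum_iZ_i'^2$. The last has absolute value at most $\tau$.

For the third, note that $I$ also maximizes $|Z_i''|$. Thus $Z_i''^2\le|Z_i''||Z_I''|$ for $i\ne I$, and expanding the square gives

$$
\Big(\sum_{i\ne I}|Z_i''|\Big)^2\le\sum_{\substack{1\le i,j\le n\\i\ne j}}|Z_i''||Z_j''|.
$$

By independence, the right side has expectation at most $\tau^2$. Adding the fluctuation of $\hat V_{\rm DM}$, we obtain

$$
\sqrt{\mathrm{MSE}(\hat V_{\rm del})}\le2\sqrt S+2\tau+\frac1{2\sqrt n}.
$$

By Cauchy–Schwarz, the MSE is at most $9(S+\tau^2+1/(4n))\le9\Phi+3/n$.

**Lower bound.** We may assume that $Z$ is not almost surely zero. By continuity, there is $\zeta>0$ with $n\mathbb E\psi_{2,1}(|Z|/\zeta)=1$. Proposition 1 gives $\Phi\le\zeta^2$. Let $h$ be $Z/\zeta$ clipped to $[-1,1]$. Then $n\mathbb Eh^2\le1$ and $\mathbb E[Yh]=\zeta$.

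Consider the two thinnings that keep the reward with probability $1/2\pm h/4$. Their values differ by $\zeta/2$. Their observations are functions of $\xi=(x,a,r)$ and the Bernoulli variable that decides whether $r$ is kept. Lemma 2 gives the lower bound $\zeta^2/128\ge\Phi/128$.

**Minimax rate.** Part (a), Proposition 1, and $1/n\le\epsilon^2$ give the bound $12\epsilon^2$. For the converse, take one context, $\hat\eta\equiv1/2$, and a deterministic target whose action is logged with probability $1/n$ and has reward $1/2+\epsilon$. Then $Z=\epsilon$ with probability $1/n$ and is zero otherwise. This problem satisfies (4), and Lemma 1 gives $\Phi=\epsilon^2/2$. Its thinnings also satisfy (4), so part (b) applies. ∎

### A.4 Bias and variance at a fixed level

Assume (4), and let $u\in[\epsilon,1]$. Comparing each integrand with $\psi_{s,t}(|Z|/\epsilon)$, separately on $|Z|\le\epsilon$ and $|Z|>\epsilon$, gives

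$$
n\mathbb P(|Z|>u)\le(\epsilon/u)^t,\qquad
n\mathbb E\min\{Z^2,u^2\}\le\epsilon^tu^\beta,\qquad
n\mathbb E\big[|Z|\mathbf 1\{|Z|>\epsilon\}\big]\le\epsilon.\tag{8}
$$

Put $T=nu$. Use $\lambda=T^2$ in the optimistic family and $\lambda=T$ in the pessimistic family. In both cases $\hat w=cw$, where

$$
\hat w\le T,\qquad0\le1-c\le\min\{1,w/T\}.
$$

Let $C_u=\sum_ic_iZ_i$ be the resulting correction.

**Lemma 3.** *$\mathrm{Var}(C_u)\le\epsilon^tu^\beta$ and $|\mathbb EC_u-n\mathbb EZ|\le2\epsilon u^{-\gamma}$.*

*Proof.* Since $|\Delta|\le1$, we have $|cZ|\le\min\{|Z|,u\}$. The variance bound follows from (8).

The bias is at most $n\mathbb E[(1-c)|Z|]$. By (8), the event $|Z|>\epsilon$ contributes at most $\epsilon\le\epsilon u^{-\gamma}$. By Hölder's inequality, its complement contributes at most

$$
n\Big(\mathbb E\big[|Z|^s\mathbf 1\{|Z|\le\epsilon\}\big]\Big)^{1/s}\Big(\mathbb E(1-c)^{1/\gamma}\Big)^\gamma
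\le n\cdot\epsilon n^{-1/s}\cdot T^{-\gamma}=\epsilon u^{-\gamma}.
$$

Here we used (4), the bound $(1-c)^{1/\gamma}\le w/T$, and $\mathbb Ew=1$. ∎

### A.5 Properties of Example 1

Since $\epsilon\le u\le1$, we have $\epsilon/2\le b\le1/2$ and $\rho\le\epsilon/4\le b/2$. Also $nu\ge\sqrt n\ge2$. So the example is well defined.

The variable $Z$ equals $ub$ with probability $(1-\rho)/(nu)$, equals $-u/2$ with probability $\rho/(nu)$, and is zero otherwise. The left side of (4) is therefore at most

$$
\frac1u\Big(\frac{ub}\epsilon\Big)^s+\frac\rho u\Big(\frac u{2\epsilon}\Big)^t=2^{-s}+2^{-t-2}\le1.
$$

Thus the example belongs to $\mathcal P_{s,t}(\epsilon)$. Its value is $V=1/2+\delta$, and the reward of action 1 has variance $\sigma^2$, where

$$
\delta=b-\rho\big(b+\tfrac12\big)\ge\frac b2=\frac{\epsilon u^{-\gamma}}4,\qquad
\sigma^2=\rho(1-\rho)\big(b+\tfrac12\big)^2\ge\frac{3\rho}{16}.\tag{9}
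$$

We write $k$ for the number of observations of action 1. It is binomial with mean $1/u$.

### A.6 Proof of Theorem 2

Set $u=\epsilon^{\beta/(\beta+2\gamma)}\in[\epsilon,1]$, so that $\epsilon^2u^{-2\gamma}=\epsilon^tu^\beta=R_{\rm fix}$.

**Upper bound.** Lemma 3 gives $\mathbb E(C_u-n\mathbb EZ)^2\le5R_{\rm fix}$. Hence the MSE is at most $10R_{\rm fix}+1/(2n)\le11R_{\rm fix}$.

**Lower bound.** Use Example 1 and condition on the actions. The residuals of action 2 vanish. Let $\Omega=\sum_{i:a_i=1}\omega_i$. For $k\ge1$, the conditional MSE is

$$
(\Omega-1)^2\delta^2+\sigma^2\sum_{i:a_i=1}\omega_i^2
\ \ge\ (\Omega-1)^2\delta^2+\frac{\sigma^2\Omega^2}k
\ \ge\ \Big(\frac1{\delta^2}+\frac k{\sigma^2}\Big)^{-1}.
$$

The last expression is also the conditional MSE when $k=0$. It is convex in $k$, so Jensen's inequality bounds the MSE below by $(1/\delta^2+1/(u\sigma^2))^{-1}$. By (9), $\delta^2\ge R_{\rm fix}/16$ and $u\sigma^2\ge3R_{\rm fix}/64$. The result follows because $16+64/3<40$. ∎

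### A.7 Proof of Theorem 3

Set $u=\epsilon^{1/(1+\gamma)}\in[\epsilon,1]$, so that $\epsilon u^{-\gamma}=u$ and $\epsilon^tu^\beta=R_{\rm sel}$.

**Upper bound.** We first bound the error of oracle tuning. Let $G$ be the event $\max_i|Z_i|>u$. By (8), $\mathbb P(G)\le R_{\rm sel}/u^2$. Consider the rule that uses $C_u$ on $G$ and the DR correction otherwise.

Outside $G$, the DR correction equals $\sum_iZ_i\mathbf 1\{|Z_i|\le u\}$. By (8), this truncated sum has variance at most $R_{\rm sel}$ and bias at most $\epsilon$. Thus

$$
\mathbb E\Big[\Big(\sum_iZ_i-n\mathbb EZ\Big)^2\mathbf 1_{G^c}\Big]\le2R_{\rm sel}.
$$

On $G$, Lemma 3 gives

$$
\mathbb E\big[(C_u-n\mathbb EZ)^2\mathbf 1_G\big]\le2\,\mathrm{Var}(C_u)+2(2u)^2\,\mathbb P(G)\le10R_{\rm sel}.
$$

The oracle does at least as well as this rule. Including the direct term,

$$
\mathbb E\min_\lambda(\hat V_\lambda-V)^2\le24R_{\rm sel}+\frac1{2n}\le25R_{\rm sel}.
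$$

By (5) and the triangle inequality,

$$
|\hat V_{\hat\lambda}-V|\le\min_\lambda|\hat V_\lambda-V|+2|\hat V_{\rm del}-V|.
$$

Theorem 1 gives $\mathrm{MSE}(\hat V_{\rm del})\le12R_{\rm sel}$. So $\mathrm{MSE}(\hat V_{\hat\lambda})\le(5+2\sqrt{12})^2R_{\rm sel}\le144R_{\rm sel}$.

**Lower bound.** Use Example 1, where now $b=u/2$ and $\delta\ge u/4$. Put $N=1/u\ge\epsilon_0^{-2/3}$. The count $k$ has mean $N$ and variance between $N/2$ and $N$. The Berry–Esseen theorem gives $\mathbb P(k\le N)\ge1/2-C/\sqrt N$ for a universal constant $C$. Chebyshev's inequality gives $\mathbb P(k<N/2)\le4/N$. We choose $\epsilon_0$ small enough that

$$
\mathbb P(N/2\le k\le N)\ge1/3.
$$

Let $H$ be the event that $N/2\le k\le N$ and at least one reward is zero. Since $\rho N=\frac14(\epsilon/u)^t\le\frac14$,

$$
\mathbb P(H)\ge\tfrac13\big(1-e^{-\rho N/2}\big)\ge\frac{\rho N}{12}=\frac{(\epsilon/u)^t}{48}.
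$$

On $H$, the residuals of action 1 sum to at most $(N-1)u/2-1/2\le0$. They all receive the same nonnegative weight. So every shrinkage estimator with predictor $1/2$ returns at most $1/2$.

With the zero predictor, action 2 has weight zero, and on $H$ every shrinkage estimator returns at most

$$
u\sum_{i:a_i=1}r_i\le u(N-1)\frac{1+u}2=\frac{1-u^2}2\le\frac12.
$$

Since $V\ge1/2+u/4$, all candidates have squared error at least $u^2/16$ on $H$. Multiplying by $\mathbb P(H)$ gives $R_{\rm sel}/768$. ∎

### A.8 Proof of Proposition 2

Use Example 1 with $u=1$, so that action 1 has weight $n$. With probability

$$
(1-1/n)^{n-1}\rho\ge\epsilon^t/(4e),
$$

action 1 is observed exactly once and its reward is zero. Consider this event.

A candidate with predictor $1/2$ gives action 1 the weight $cn$ and returns $(1-c)/2$. In either family, $c$ ranges over $[0,1]$. The three bias estimates in (6) are $(1-c)/2$, $(1-c)/2$, and $1-c$. It does not matter whether expectations over actions are computed exactly or from the sample, because the empirical frequency of action 1 equals its probability. The sample variance of the $n$ summands, divided by $n$, is $c^2/4$.

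The objective is therefore $((1-c)^2+c^2)/4$. Its minimizer is $c=1/2$, which returns $1/4$. Every candidate with the zero predictor returns $0$. Since $V\ge1/2$, the selected candidate has error at least $1/4$. The MSE is at least $\epsilon^t/(64e)\ge\epsilon^t/200$. ∎

## B Proofs for the Combinatorial Setting

The hyperplane assumption implies that constant functions are linear on $\mathcal A$, and that the coordinates of every action sum to one. The definition of $w$ gives $\mathbb E_\pi f=\mathbb E[wf]$ for every bounded $f(x,\mathbf a)$ that is linear in $\mathbf a$. In particular, $\mathbb Ew=1$. Convexity of the norm gives $\mathbb E|w|\le\kappa$.

### B.1 Proof of Theorem 4

**Upper bound.** Choose $T>0$ with $n\mathbb E\psi_{2,1}(|w|/T)=1$, and put $\zeta=T/n$. With $\hat\eta\equiv1/2$, the direct term is constant and $|\Delta|\le1/2$. At $\lambda=T^2$, the bias and variance of DRos-PI are at most

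$$
\tfrac12\mathbb E\big[|w|\min\{1,|w|/T\}\big]=\frac\zeta2
\qquad\text{and}\qquad
\frac1{4n}\mathbb E\min\{w^2,T^2\}\le\frac{\zeta^2}4.
$$

Its worst-case MSE is thus at most $\zeta^2/2$.

On $\mathcal B$, let $h$ be $w/T$ clipped to $[-1,1]$. Extend $h$ linearly in each context. Then $|h|\le\kappa$ on $\mathcal A$, while $n\mathbb Eh^2\le1$ and $\mathbb E[wh]=\zeta$. Bernoulli rewards with means $1/2\pm h/(4\kappa)$ are therefore admissible, and their values differ by $\zeta/(2\kappa)$. Lemma 2, applied to $h/\kappa$, gives $R_n^*\ge\zeta^2/(128\kappa^2)$. This proves the ratio $64\kappa^2$.

Applying Lemma 2 to the constant $h=n^{-1/2}$ gives $R_n^*\ge1/(128n)$. At $\lambda=0$ the MSE is at most $1/4\le32nR_n^*$. Take the better of the two choices of $\lambda$.

**Lower bound.** Choose $\mathbf a^*$ with $\|\mathbf v_{\mathbf a^*}\|_1=\kappa$. The positive and negative parts of $\mathbf v_{\mathbf a^*}$ have masses $(\kappa+1)/2$ and $(\kappa-1)/2$. Normalize them to distributions $\pi$ and $\nu$ on $\mathcal B$. Their supports are disjoint, and

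$$
\mathbb E_\pi[\mathbf a]=(1-\alpha)\mathbb E_\nu[\mathbf a]+\alpha\mathbf a^*,\qquad\alpha=\frac2{\kappa+1}.
$$

Hence the values of $\pi$ and $\nu$ differ by at most $\alpha$ for every admissible reward distribution.

Let $\mu$ draw from $\nu$ with probability $1-1/(2n)$, and uniformly from $\mathcal B$ otherwise. The average logged reward has MSE at most

$$
\Big(\alpha+\frac1{2n}\Big)^2+\frac1{4n}\le\frac8{\kappa^2}+\frac1n\le\frac9{\min\{n,\kappa^2\}}.
$$

With probability at least $1/2$, all $n$ actions lie in the support of $\nu$. There $w=\pi/\mu=0$, so every shrinkage estimator returns $\hat V_{\rm DM}$. With one context this is a fixed number, and it is at distance at least $1/2$ from one of the constant rewards $0$ and $1$. For that reward the MSE is at least $1/8$. ∎

### B.2 Proof of Proposition 3

Represent a ranking $\mathbf a=(a_j)_j$ by the $\ell\times m$ matrix $\sum_j\mathbf e_{j,a_j}$. By the Birkhoff–von Neumann theorem, the convex hull $Q$ of the rankings consists of the nonnegative matrices with row sums one and column sums at most one. By convexity, $\|\mathbf v_{\mathbf q}\|_1\le\kappa$ for all $\mathbf q\in Q$.

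**Lower bound.** We use a trace argument of the kind used for projection constants. Let $\Pi$ be the orthogonal projection onto matrices whose row and column sums vanish. It subtracts the row and column means and adds back the overall mean.

Let $U$ have all entries $1/m$. For $X$ in the range of $\Pi$, a small multiple of $X$ added to $U$ stays in $Q$. So this range lies in the span of $\mathcal A$. For $\mathbf b\in\mathcal B$, define the linear functional $f_{\mathbf b}(M)=\mathbf v_{\Pi M}(\mathbf b)$. Computing the trace of $\Pi$ on the span of $\mathcal A$ gives

$$
\sum_{\mathbf b\in\mathcal B}f_{\mathbf b}(\mathbf b)=(\ell-1)(m-1).\tag{10}
$$

Fix a ranking $\mathbf a$. Let $U_{\mathbf a}$ have entries $1/\ell$ in the columns used by $\mathbf a$, and zero elsewhere. If $M_0$ is obtained from $\mathbf a$ by setting some rows to zero, then $\Pi M_0+U+U_{\mathbf a}$ is nonnegative. Its row sums are two and its column sums are at most two, so it lies in $2Q$.

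For any signs $\xi_j$, the matrix $M=\sum_j\xi_j\mathbf e_{j,a_j}$ is a difference of two such matrices $M_0$. Hence $\Pi M$ is a difference of two elements of $2Q$, and

$$
\sum_{\mathbf b\in\mathcal B}|f_{\mathbf b}(M)|\le4\kappa.\tag{11}
$$

Now draw $\mathbf a$ and the signs independently and uniformly. Fix $\mathbf b$, and let $F$ count the positions where $\mathbf a$ and $\mathbf b$ agree. Averaging over the signs gives

$$
\mathbb E_\xi|f_{\mathbf b}(M)|\ge\max_j|f_{\mathbf b}(\mathbf e_{j,a_j})|\ge\sum_j|f_{\mathbf b}(\mathbf e_{j,b_j})|\,\frac{\mathbf 1\{a_j=b_j\}}F,
$$

where the sum is zero if $F=0$. We have $\mathbb P(a_j=b_j)=1/m$ and

$$
\mathbb E[F\mid a_j=b_j]=1+\frac{\ell-1}{m-1}\le2.
$$

By Jensen's inequality, $\mathbb E|f_{\mathbf b}(M)|\ge f_{\mathbf b}(\mathbf b)/(2m)$. Summing over $\mathbf b$ and using (10) and (11),

$$
4\kappa\ge\frac{(\ell-1)(m-1)}{2m}\ge\frac{\ell-1}4.
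$$

**Upper bound.** Index positions and items from zero. Let $\mathbf g=(0,\dots,\ell-1)$ and $\mathbf d_{i,j}=\mathbf e_{i,j}-\mathbf e_{i,i}$. For distinct $i,k\in\{1,\dots,\ell-1\}$ and for $\ell\le j<m$, the basis of Su et al. consists of $\mathbf g$ and

$$
\begin{aligned}
T_j&=\mathbf g+\mathbf d_{0,j}, &
S_i&=\mathbf g+\mathbf d_{0,i}+\mathbf d_{i,0}, &
L_i&=\mathbf g+\mathbf d_{0,\ell}+\mathbf d_{i,0},\\
R_{i,j}&=\mathbf g+\mathbf d_{0,i}+\mathbf d_{i,j}, &
C_{i,k}&=\mathbf g+\mathbf d_{0,i}+\mathbf d_{i,k}+\mathbf d_{k,0}.
\end{aligned}
$$

Solving for the differences gives

$$
\begin{aligned}
\mathbf d_{0,j}&=T_j-\mathbf g, &
\mathbf d_{i,0}&=L_i-T_\ell, &
\mathbf d_{0,i}&=S_i-\mathbf g-L_i+T_\ell,\\
\mathbf d_{i,j}&=R_{i,j}-S_i+L_i-T_\ell, &
\mathbf d_{i,k}&=C_{i,k}-S_i+L_i-L_k.
\end{aligned}
$$

Each difference has coordinates of $\ell_1$ norm at most four. Every ranking is $\mathbf g$ plus at most $\ell$ such differences, so $\kappa\le4\ell+1$. ∎
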